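\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Compression Amplifies Byzantine Workers: A Tight Trade-off Between Bits and Robustness in Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed learning must cope with Byzantine workers and with limited bandwidth. Recent methods handle both and reach a squared error of order $\delta G^2$, where $\delta$ is the Byzantine fraction and $G^2$ is the total variance of the gradients. Uncompressed methods, however, reach $\delta\lambda$, where $\lambda$ is the largest variance in any one direction. In dimension $d$ this can be $d$ times smaller. We determine the best possible error when each of $n$ workers sends $B$ bits. For $\delta$ below a constant and $\log(1/\delta)\lesssim B\le d$, the minimax squared error of robust aggregation is, up to constant factors,
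\[
\delta\lambda+\delta G\sqrt{\lambda/B}+\delta^2G^2/B+G^2\min\{1,d/(nB)\}.
\]
The first three terms are also the optimal error floor of smooth non-convex learning with fresh workers in each round. In effect, compression multiplies the Byzantine fraction by $\sqrt{1+G^2/(\lambda B)}$, and no number of workers makes up for it. The lower bound for aggregation covers all interactive protocols. It rests on an online attack that makes the whole transcript independent of the quantity being learned. These rates are for adversaries that choose whom to corrupt after seeing the messages. If the Byzantine set is fixed in advance, the lower bound loses only logarithmic factors.
\end{abstract}

\begin{IEEEkeywords}
Distributed learning, Byzantine robustness, communication compression, minimax rates.
\end{IEEEkeywords}

\section{Introduction}

Many models are trained on data that stay with a large number of workers, who send gradient information to a server. Such systems face two obstacles. Some workers may be Byzantine and send arbitrary messages. The uplink is also slow, so gradients have to be compressed.

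Does removing the second obstacle make the first one worse? Liu, Li, Yi and Johansson \cite{source} asked whether the best accuracy possible under Byzantine attack can still be reached under compression. Their method \textsf{Byz-EF21-SGDM} drives the squared gradient norm to $O(\delta G^2)$, where $\delta$ is the Byzantine fraction and $G^2$ bounds the trace of the covariance of the honest gradients. This matches the lower bound of \cite{KHJ,AFG}.

The instances behind that lower bound are one-dimensional, so they contain nothing to compress. In high dimension the variance can be spread over many directions. The best accuracy without compression is then $\Theta(\delta\lambda)$, where $\lambda$ bounds the largest eigenvalue of the covariance and may be as small as $G^2/d$.

We show that this accuracy does not survive compression, and we determine the loss up to a constant factor.

\subsection{Related Works}

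\subsubsection{Byzantine-robust learning}
Robust aggregation rules attain the floor $\delta G^2$ \cite{KHJ,AFG}, and \cite{Shi} studies the number of gradient queries this takes. Estimators from robust statistics attain $\delta\lambda$ \cite{DKK,SCV}. Their optimal finite-sample error is $\delta\lambda+G^2/n$ \cite{LM}, or $\delta^2+d/n$ for Gaussians with identity covariance \cite{CGR}. Such estimators were brought to distributed learning in \cite{DD,Zhu}.

\subsubsection{Robust learning with compressed messages}
Robust aggregation has been combined with variance reduction \cite{ZL,Gor}, error feedback \cite{Ram}, and momentum \cite{source,Gupta,LLY}. Random sketches \cite{SAB} and binary messages \cite{PDE} have also been studied. To our knowledge, no result in this line shows that a bit budget raises the error floor of every protocol.

\subsubsection{Estimation under information constraints}
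Without Byzantine workers, estimating a Gaussian mean from $B$ bits per worker has squared error of order $d^2/(nB)$ \cite{ZDJW,BGMNW,BHO}. This loss vanishes as $n$ grows.

The closest works to ours are those of Cheu, Smith and Ullman \cite{CSU} and of Acharya, Sun and Zhang \cite{ASZ}. They showed that local privacy, and in \cite{ASZ} also short messages, make manipulation more effective. Their lower bounds concern non-interactive protocols on discrete domains. We take from them the idea of hiding a random perturbation by coupling message distributions. Interaction is a new difficulty, because the server may find a suspicious direction and then ask about it.

\subsection{Main Contributions}

The error floor turns out to be
\begin{equation}\label{eq:Phi}
\Phi(B)=\delta\lambda+\delta G\sqrt{\frac{\lambda}{B}}+\frac{\delta^2G^2}{B}.
\end{equation}

\subsubsection{Tight rates for robust aggregation}
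We find the minimax error over all interactive $B$-bit protocols, with no logarithmic gap (Theorem~\ref{thm:agg}). A one-round protocol attains it. The middle term of \eqref{eq:Phi} shows that the uncompressed floor requires $\Omega(G^2/\lambda)$ bits per worker, however small $\delta$ is. For isotropic data this is $\Omega(d)$ bits. We also settle the Gaussian case (Corollary~\ref{cor:gauss}).

\subsubsection{The optimal neighborhood for non-convex learning}
With fresh workers in each round, the squared gradient norm can be brought to $O(\Phi(B))$. No method does better, even with exponentially many rounds (Theorem~\ref{thm:learn}). This floor is below $\delta G^2$ by a factor $\Omega(\min\{B,G^2/\lambda\})$. Table~\ref{tab} compares the guarantees.

\subsubsection{An attack on every interactive protocol}
In any statistical model, suppose that each worker on its own would reveal $J$ nats about the parameter. Then corrupting an expected fraction $4\sqrt J$ of the workers erases all information about it (Theorem~\ref{thm:erase}).

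Section~II sets up the problem. Section~III presents the algorithms and results, and Section~IV concludes. The proofs are in the appendices. We report no experiments.

\begin{table*}[t]
\centering
\caption{Squared error that remains with many workers and rounds. The first row concerns a fixed set of workers. The last row concerns aggregation, and learning with fresh workers.}
\label{tab}
\begin{tabular}{llll}
\hline
Method & Messages & Error floor & Matching lower bound\\
\hline
\textsf{Byz-EF21-SGDM} \cite{source}, \textsf{RoSDHB} \cite{Gupta} & compressed & $\delta G^2$ & when $\lambda\asymp G^2$\\
High-dimensional estimators \cite{DKK,SCV,LM} & uncompressed & $\delta\lambda$ & for all $\lambda,G$\\
This work & $B$ bits per worker & $\delta\lambda+\delta G\sqrt{\lambda/B}+\delta^2G^2/B$ & for all $\lambda,G$ and $\log(1/\delta)\lesssim B\le d$\\
\hline
\end{tabular}
\end{table*}

\section{Problem Statement and Preliminaries}

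An honest server communicates with $n$ workers, of which at most $f\ge1$ are Byzantine. We write $\delta=f/n$. Worker $i$ holds a differentiable loss $\cL_i:\R^d\to\R$, drawn independently from an unknown population. The objective is $\cL=\E\cL_i$, with $\nabla\cL=\E\nabla\cL_i$. A loss may come from a single data point, so the model includes both heterogeneity and sampling noise. Remark~\ref{rem:fixed} treats a fixed set of losses.

The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants. Information is measured in nats.

\begin{definition}[$B$-bit protocol]
The parties may use shared and private randomness, and messages from the server are free. Based on its coins and the bits received so far, the server either asks some worker for one more bit or stops and gives its output. No worker sends more than $B$ bits in total. The sequence of received bits is the \emph{transcript}.
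\end{definition}

\begin{definition}[Adversaries]
An adversary knows the population, observes the execution, and controls the messages of at most $f$ workers. An \emph{adaptive} adversary may corrupt a worker at any time, even after seeing what it is about to send. A \emph{static} adversary chooses its workers before any data or protocol coins are drawn.
\end{definition}

\paragraph{Aggregation}
The workers hold i.i.d.\ vectors $g_1,\dots,g_n\in\R^d$ with mean $\mu$, such as their gradients at one point. They run a $B$-bit protocol and the server outputs $\hat\mu$. The error is $\|\hat\mu-\mu\|^2$.

\paragraph{Learning}
At the start of each of $T$ rounds, $n$ fresh workers and fresh shared randomness are drawn. The server sends these workers any information it likes, and each replies with $B$ bits. The adversary sees the replies and replaces up to $f$ of them. Finally the server outputs $\hat x$. The error is $\|\nabla\cL(\hat x)\|^2$.

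\begin{definition}[$(f,\varepsilon)$-robustness]
A protocol is $(f,\varepsilon)$-robust if its error is at most $\varepsilon$ with probability at least $9/10$, for every admissible population and every adversary. The \emph{minimax error} is the infimum of such $\varepsilon$ over all protocols.
\end{definition}

\section{Optimal Byzantine Robustness Under a Bit Budget}

\subsection{Algorithm description}

Algorithm~\ref{alg:agg} performs aggregation. Each worker projects its vector to $k=\lfloor B/6\rfloor$ dimensions and rounds the result with subtractive dither \cite{Sch}. The server looks for a point whose clipped residuals are balanced in every direction. This rule is a version of regression depth \cite{Gao} with Huber's score \cite{Huber}. Its parameters are
\begin{gather}
\sigma=G/\sqrt k,\qquad \chi=\sqrt{d/(nk)},\notag\\
\tau=12\sigma+12\sqrt{(\lambda+\sigma\sqrt\lambda)/\delta}+40C_1G\chi/\delta,\label{eq:tau}
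\end{gather}
where $C_1$ comes from Lemma~\ref{lem:fluct}. We write $\psi$ for the projection of $\R$ onto $[-\tau,\tau]$.

Two features matter. First, the compression noise in any one direction has size only $O(\sigma)$, so the server clips direction by direction. Second, the additive part of this noise is exactly symmetric. Clipping therefore creates a bias of order $(\lambda+\sigma\sqrt\lambda)/\tau$, with no term $\sigma^2/\tau$. Balancing this bias against the adversary's influence $\delta\tau$ gives \eqref{eq:Phi}.

\begin{algorithm}[t]
\caption{Robust aggregation with $B$ bits}
\label{alg:agg}
\textbf{Shared randomness}: independent standard Gaussian matrices $U_i\in\R^{k\times d}$ and uniform vectors $\zeta_i\in[-\frac12,\frac12]^k$
\begin{algorithmic}[1]
\STATE If $\chi>1/(80C_1)$, return $\hat\mu=0$
\FOR{each worker $i$}
\STATE Take the least integer $j_i\ge0$ with $\nu_i:=2^{j_i+2}G\ge\|g_i\|$
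\STATE Set $z_i=\mathrm{round}(U_ig_i/\nu_i+\zeta_i)\in\mathbb Z^k$
\STATE Send $(j_i,z_i)$ if $j_i\le k$ and $\|z_i\|_1\le3k$. Otherwise send $(0,0)$ (an \emph{overflow})
\ENDFOR
\STATE The server reads invalid messages as $(0,0)$ and computes $y_i=\nu_i(z_i-\zeta_i)$ from the received pairs
\STATE Return a minimizer $\hat\mu$ of $\max_{\|v\|=1}F(m,v)$ over $\|m\|\le G$, where
\[
F(m,v)=\frac1n\sum_{i=1}^n\psi\Big(\frac{\langle U_iv,\,y_i-U_im\rangle}{k}\Big)
\]
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:learn} performs learning. As in error feedback \cite{EF21,source}, workers compress the difference from a running estimate. Here that estimate is common to all workers, so they keep no state.

The subroutine $\mathrm{Est}(x,g,D)$ uses $K$ rounds. In each, it runs Algorithm~\ref{alg:agg} on the vectors $\nabla\cL_i(x)-g$, with $D$ in place of $G$. Among the $K$ outputs, it selects the center of the smallest ball that contains more than half of them. It returns $g$ plus this output.

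\begin{algorithm}[t]
\caption{Robust learning with $B$ bits}
\label{alg:learn}
\textbf{Input}: $x^{(0)}$, constants $L,\Delta$, accuracy $\varepsilon_0$, repetitions $K$
\begin{algorithmic}[1]
\STATE $x\gets x^{(0)}$, $g\gets0$, $D\gets\sqrt{2L\Delta}$
\WHILE{$D>G$}
\STATE $g\gets\mathrm{Est}(x,g,D)$, $D\gets D/2$
\ENDWHILE
\LOOP
\STATE $g\gets\mathrm{Est}(x,g,G)$
\STATE If $\|g\|\le2\varepsilon_0$ or no rounds remain, return $x$
\STATE $x\gets x-(\varepsilon_0/L)\,g/\|g\|$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Minimax error}

We use two assumptions. The second is needed only for learning.

\begin{assumption}[Heterogeneity]\label{as:het}
The covariance $\Sigma$ of $g_i$ satisfies $\operatorname{tr}\Sigma\le G^2$ and $\|\Sigma\|\le\lambda$. For learning, this holds for $g_i=\nabla\cL_i(x)$ at every $x$. Without loss of generality, $0<\lambda\le G^2\le d\lambda$.
\end{assumption}

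\begin{assumption}[Smoothness]\label{as:smooth}
$\cL$ is $L$-smooth and $\cL(x^{(0)})-\inf\cL\le\Delta$.
\end{assumption}

For a small absolute constant $\delta_0\le1/500$ and a large one $C_0$, we work in the range
\begin{equation}\label{eq:range}
\delta\le\delta_0,\qquad C_0\ln(1/\delta)\le B\le d.
\end{equation}

\begin{theorem}[Aggregation]\label{thm:agg}
Suppose that \eqref{eq:range} holds. Over populations satisfying Assumption~\ref{as:het} and $\|\mu\|\le G$, the minimax error against adaptive adversaries is
\[
\Theta\Big(\Phi(B)+G^2\min\Big\{1,\frac{d}{nB}\Big\}\Big),
\]
and Algorithm~\ref{alg:agg} attains it. Against static adversaries, the lower bound holds with $\Phi(\tilde B)$ in place of $\Phi(B)$, where
\[
\tilde B=\big(B+\ln(100n)\big)\ln(200nB).
\]
\end{theorem}

The last term is the usual price of compression. It is negligible once $n\ge d/\delta^2$. The floor $\Phi(B)$ remains for every $n$, and it can be written as
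\[
\Phi(B)\asymp\lambda(\delta_B+\delta_B^2),\qquad \delta_B=\delta\sqrt{1+\frac{G^2}{\lambda B}}.
\]
So, while $\delta_B$ is small, the floor is that of an uncompressed system with Byzantine fraction $\delta_B$. For isotropic data and $B=\alpha d$, each Byzantine worker counts as about $1/\sqrt\alpha$ of them. At the other extreme $\lambda=G^2$, we get $\Phi(B)\asymp\delta G^2$ for every $B$. This explains why no cost of compression appears in the floor of \cite{source}.

\begin{corollary}[Gaussian data]\label{cor:gauss}
Suppose that \eqref{eq:range} holds. Over the populations $\cN(\mu,I_d)$ with $\|\mu\|^2\le d$, the minimax error against adaptive adversaries is
\[
\Theta\Big(\frac{\delta^2d}{B}+\min\Big\{d,\frac{d^2}{nB}\Big\}\Big).
\]
\end{corollary}

Thus the dimension-free contamination error $\delta^2$ of robust statistics is available only with $\Omega(d)$ bits per worker.

\begin{theorem}[Learning]\label{thm:learn}
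Suppose that Assumptions~\ref{as:het} and \ref{as:smooth} and \eqref{eq:range} hold, with $n\ge d/\delta^2$ and $L\Delta\ge G^2$. Put $H=L\Delta/\Phi(B)$.
\begin{enumerate}
\item With suitable $\varepsilon_0\asymp\sqrt{\Phi(B)}$ and $K\asymp\ln H$, Algorithm~\ref{alg:learn} is $(f,C\Phi(B))$-robust using $T=O(H\ln H)$ rounds.
\item No protocol with $T\le e^B/100$ rounds is $(f,c\Phi(B))$-robust, even for quadratic losses.
\end{enumerate}
\end{theorem}

The lower bound in Theorem~\ref{thm:agg} comes from a result that is not specific to means or to Gaussians.

\begin{theorem}[Erasure]\label{thm:erase}
Let the inputs $X_1,\dots,X_n$ be independent given a random parameter $\theta$, and fix any $B$-bit protocol. Consider the honest execution in which worker $i$ holds $X_i$ and every other worker holds an independent draw from the marginal law of its input. Let $J_i$ be the mutual information between $\theta$ and the server's view in that execution.

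When all workers hold their true inputs, an adaptive adversary that knows $\theta$ and has no cap on corruptions can make the server's view exactly independent of $\theta$, while corrupting each worker $i$ with probability at most $4\sqrt{J_i}$.
\end{theorem}

For example, suppose that $I(\theta;Y)\le\eta I(X_i;Y)$ for every Markov chain $\theta\to X_i\to Y$. Then an expected fraction $4\sqrt{\eta B}$ suffices, whatever the number of workers or rounds.

\begin{remark}[Fixed workers]\label{rem:fixed}
In \cite{source} the honest losses are fixed and their empirical heterogeneity is bounded. The static bound $\Omega(\Phi(\tilde B))$ applies there too when $f\ge CG^2/\lambda$, with $B$ counting all bits that a worker sends during training. To see this, use the quadratic losses \eqref{eq:quad}. With probability $0.99$, the honest vectors in our hard instances have empirical covariance of trace $O(G^2)$ and norm $O(\lambda)$, by \eqref{eq:wishart}. Their mean is also within a small multiple of $\sqrt{\delta\lambda}$ of $\mu$, by Chebyshev's inequality. The bound improves on $\delta\lambda$ only when $\tilde B$ is below $G^2/\lambda$.
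\end{remark}

\begin{remark}[Data poisoning]
Suppose that the adversary may only replace the population by one within total variation distance $\delta$, and that all workers then follow the protocol. With enough workers, one-bit membership queries determine the poisoned population to any resolution. The floor therefore stays $O(\delta\lambda)$ even for $B=1$. The extra terms in \eqref{eq:Phi} come from the power to forge messages.
\end{remark}

\section{Conclusion}

We have determined how a bit budget raises the Byzantine error floor, for aggregation and for non-convex learning with fresh workers. Three questions remain open. For static adversaries, our bounds differ by logarithmic factors. Our upper bounds need $\delta\le\delta_0$ and do not reach the breakdown point $1/2$. Finally, we do not know a polynomial-time server rule that matches Algorithm~\ref{alg:agg}.

\appendices

\section{Proofs of the Upper Bounds}

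This appendix does not use the inequality $G^2\le d\lambda$. Let $y_i^\circ=\nu_i(z_i-\zeta_i)$ be computed from worker $i$'s true pair, ignoring overflow and corruption. Let $F^\circ$ be the score formed from the $y_i^\circ$. Define
\begin{align*}
\Psi_v(t)&=\E F^\circ(\mu-tv,v),\\
Z(t)&=\sup_{\|v\|=1}|F^\circ(\mu-tv,v)-\Psi_v(t)|.
\end{align*}

\subsection{Key lemmas}

\begin{lemma}[Encoding]\label{lem:enc}
Each message fits in $B$ bits, and each worker overflows with probability at most $2e^{-k/2}$. Moreover $y_i^\circ=U_ig_i+\nu_i\xi_i$, where $\xi_i$ is uniform on $[-\frac12,\frac12]^k$ and independent of $(U_i,g_i)$, and $\E\nu_i^2\le24G^2$.
\end{lemma}

\begin{proof}
There are at most $2^k\binom{4k}{k}\le2^{5k}$ admissible vectors $z_i$ and $k+1\le2^k$ admissible indices $j_i$. So $6k$ bits suffice.

For each fixed $x$, the vector $\mathrm{round}(x+\zeta_i)-\zeta_i-x$ is uniform on the cube. This gives the formula for $y_i^\circ$. Since $\E\|g_i\|^2\le2G^2$ and $\nu_i\le\max\{4G,2\|g_i\|\}$, we have $\E\nu_i^2\le24G^2$. Markov's inequality gives $\Pr(j_i>k)\le4^{-k}$.

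Finally, $\|z_i\|_1\le\sqrt k\,\|U_ig_i/\nu_i\|+k$. As $\|g_i\|\le\nu_i$, Gaussian concentration shows that $\|U_ig_i/\nu_i\|>2\sqrt k$ has probability at most $e^{-k/2}$.
\end{proof}

\begin{lemma}[Expected score]\label{lem:mean}
Let $\tau\ge12(\sigma+\sqrt\lambda)$ and $b=3(\lambda+\sigma\sqrt\lambda)/\tau$. For every unit vector $v$ and $0\le t\le\tau/12$,
\[
|\Psi_v(0)|\le b,\qquad \Psi_v(t)\ge\Psi_v(0)+t/2.
\]
\end{lemma}

\begin{proof}
Drop the index $i$ and write $g-\mu=av+h$ with $h\perp v$. Then $\Psi_v(t)=\E\psi(Q(a+t)+N)$, where
\[
Q=\|Uv\|^2/k,\qquad N=\langle Uv,Uh+\nu\xi\rangle/k.
\]
Here $Q$ is independent of $a$, and $\E Q=1$, $\E Q^2\le3$, $\E a=0$, $\E a^2\le\lambda$.

Given $g$, the vectors $Uv$, $Uh$ and $\xi$ are independent and symmetric. Hence $\E\psi(N)=0$ and
\[
\E N^2=\E(\|h\|^2+\nu^2/12)/k\le3\sigma^2.
\]

The quantity $|\psi(x+y)-\psi(y)-x|$ is at most $|x|$, and it vanishes when $|x|+|y|\le\tau$. So it is at most $|x|(|x|+|y|)/\tau$. Taking $x=Qa$ and $y=N$ and using Cauchy--Schwarz gives $|\Psi_v(0)|\le b$.

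The function $\Psi_v$ is Lipschitz. For almost every $t\in[0,\tau/12]$,
\begin{align*}
\Psi_v'(t)&=1-\E\big[Q\,\mathbf 1\{|Q(a+t)+N|\ge\tau\}\big]\\
&\ge1-\E\big[Q\,|Q(a+t)+N|\big]/\tau\\
&\ge1-3(\sqrt\lambda+t+\sigma)/\tau\ge1/2.\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Fluctuation]\label{lem:fluct}
There is $C_1\ge1$ such that $\E Z(t)\le C_1(G+t)\chi$ for all $t\ge0$ and $\tau>0$, provided that $\chi\le1$.
\end{lemma}

\begin{proof}
Let $V_i=U_i^\top(U_i(g_i-\mu)+\nu_i\xi_i)/k$, and let $\epsilon_i$ be independent random signs. The function $\psi$ is $1$-Lipschitz with $\psi(0)=0$. Symmetrization and the contraction principle \cite[Thm.~4.12]{LT} therefore give
\[
\E Z(t)\le\frac4n\E\Big\|\sum_i\epsilon_iV_i\Big\|+\frac{4t}{nk}\E\Big\|\sum_i\epsilon_iU_i^\top U_i\Big\|.
\]
Since $\E(U_i^\top U_i)^2=k(k+d+1)I$ and $k\le d$, we have $\E\|V_i\|^2\le5dG^2/k$. So the first term is at most $4\sqrt5\,G\chi$.

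A standard Gaussian matrix $A\in\R^{m\times d}$ satisfies \cite[Thm.~4.6.1]{Ver}
\begin{equation}\label{eq:wishart}
\E\|A^\top A-mI\|\le C(\sqrt{md}+d).
\end{equation}
Apply this separately to the rows with $\epsilon_i=1$ and those with $\epsilon_i=-1$. The second term is then at most $Ct(\chi+\chi^2+n^{-1/2})$. This is $O(t\chi)$, because $n^{-1/2}\le\chi\le1$.
\end{proof}

\subsection{Upper bounds in Theorem~\ref{thm:agg} and Corollary~\ref{cor:gauss}}

If $\chi>1/(80C_1)$, the output $0$ has error at most $G^2$, which suffices. Otherwise put $t_0=41\delta\tau\le\tau/12$.

By \eqref{eq:range} and Lemma~\ref{lem:enc}, each worker overflows with probability at most $\delta/100$. So with probability at least $0.99$ there are at most $f$ overflows. In that case $|F-F^\circ|\le4\delta\tau$ everywhere, whichever $f$ messages are replaced. By Lemma~\ref{lem:fluct} and Markov's inequality, with probability at least $0.95$,
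\[
Z(0)+Z(t_0)\le20C_1(2G+t_0)\chi\le\delta\tau+t_0/4.
\]
Also $2b\le\delta\tau$ by \eqref{eq:tau}.

Assume both events. Suppose that $\hat\mu=\mu-tv$ with $\|v\|=1$ and $t>t_0$. The function $t\mapsto F(\mu-tv,v)$ is nondecreasing, so Lemma~\ref{lem:mean} gives
\[
F(\hat\mu,v)\ge t_0/2-b-Z(t_0)-4\delta\tau.
\]
By the choice of $\hat\mu$,
\[
F(\hat\mu,v)\le\max_{\|v'\|=1}F(\mu,v')\le b+Z(0)+4\delta\tau.
\]
Together these give $t_0/4\le10\delta\tau$, a contradiction. Hence
\[
\|\hat\mu-\mu\|^2\le t_0^2=O\big(\delta^2\sigma^2+\delta\lambda+\delta\sigma\sqrt\lambda+G^2\chi^2\big),
\]
which is the bound in Theorem~\ref{thm:agg}.

For Corollary~\ref{cor:gauss}, take $\lambda=1$ and $G^2=d$, and fix $j_i=0$. Since $\Pr(\|g_i\|>4G)\le e^{-2d}$, Lemma~\ref{lem:enc} still holds. Now $\nu_i$ is constant and $g_i-\mu$ is symmetric, so $\Psi_v(0)=0$. The argument above applies with $0$ in place of $b$ and with $\tau=12(\sigma+1)+40C_1G\chi/\delta$. It gives error $O(\delta^2d/k+d^2/(nk))$. \qed

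\subsection{Proof of Theorem~\ref{thm:learn}, part 1}

Let $\Phi_D$ denote \eqref{eq:Phi} with $D\ge G$ in place of $G$. Suppose that $\|\nabla\cL(x)-g\|\le D$. Since $n\ge d/\delta^2$, each round of $\mathrm{Est}(x,g,D)$ has error at most $C_2\Phi_D$ with probability at least $0.9$, given the past.

By Azuma's inequality, more than half of the rounds are this accurate, except with probability $e^{-0.32K}$. The selected ball then has radius at most $2\sqrt{C_2\Phi_D}$ and contains an accurate output. So $\mathrm{Est}$ returns a vector within $3\sqrt{C_2\Phi_D}$ of $\nabla\cL(x)$. Since $\Phi_D\le3\delta D^2$, this distance is at most $D/2$ when $\delta_0$ is small.

Set $\varepsilon_0=3\sqrt{C_2\Phi(B)}\le G/2$, and suppose that all calls succeed. The first loop maintains $\|\nabla\cL(x)-g\|\le D$. In the second loop, each call ends with $\|\nabla\cL(x)-g\|\le\varepsilon_0$. The step changes the gradient by at most $\varepsilon_0$, so the next call starts within distance $2\varepsilon_0\le G$, as required.

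If $\|g\|>2\varepsilon_0$, then $\langle\nabla\cL(x),g/\|g\|\rangle>\varepsilon_0$. By smoothness, the step lowers $\cL$ by at least $\varepsilon_0^2/(2L)$. The algorithm therefore stops after $O(H)$ calls, at a point with $\|\nabla\cL(x)\|\le3\varepsilon_0$. A union bound with $K=\lceil C\ln H\rceil$ completes the proof. \qed

\section{Proofs of the Lower Bounds}

Fix the shared coins and the server's coins. All bounds below hold for each value of these coins and can then be averaged. The protocol is now a finite binary tree whose leaves are transcripts $\Pi$.

Worker $i$ is \emph{consistent} with a node $u$ if, given the server's messages along the path to $u$, it sends exactly its own bits on that path. This event depends only on its input and its private coins.

In the setting of Theorem~\ref{thm:erase}, let $a_i^\theta(u)$ be the probability given $\theta$ that honest worker $i$ is consistent with $u$. Let $a_i^0(u)=\E_\theta a_i^\theta(u)$, and define
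\[
\Lambda_i(u)=\frac{a_i^\theta(u)}{a_i^0(u)},\qquad M_i(u)=\max_{u'\preceq u}\Lambda_i(u')\ge1.
\]
The maximum runs over the path from the root to $u$, and $0/0=0$. Both
\[
P_0(u)=\prod_ja_j^0(u)\quad\text{and}\quad P_\theta^i(u)=\Lambda_i(u)P_0(u)
\]
give the probability of reaching $u$ in an honest execution. Under $P_0$ all inputs are independent draws from their marginals. Under $P_\theta^i$ only worker $i$'s input depends on $\theta$. Thus $\E_\theta P_\theta^i=P_0$, and $J_i$ is the average of $\KL(P_\theta^i\|P_0)$.

\subsection{Key lemmas}

The adversary must choose each bit before it sees the later questions. Coupling one bit at a time would pay for every fluctuation of $\Lambda_i$. The next lemma pays only for its running maximum.

\begin{lemma}[Online simulation]\label{lem:sim}
Let $t_1,\dots,t_n$ be random thresholds, independent of each other and of everything else. Suppose that $S_i(m):=\Pr(t_i\ge m)\le1/m$ for $m\ge1$. There is an attack with the following properties for almost every $\theta$. The transcript has law $P_0$. Worker $i$ is corrupted at the start if $t_i<1$, and it is corrupted later with probability
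\[
\E_{\Pi\sim P_\theta^i}\big[S_i(1)-S_i(M_i(\Pi))\big].
\]
\end{lemma}

\begin{proof}
Put $w_i(u)=a_i^0(u)-a_i^\theta(u)S_i(M_i(u))$. This is nonnegative because $M_i\ge\Lambda_i$.

If $t_i<1$, corrupt worker $i$ at the start. Otherwise corrupt it as soon as its honest bit would lead to a node with $M_i>t_i$, and replace that bit. A corrupted worker speaking at a node $u$ with children $u0,u1$ chooses between them with probabilities proportional to $w_i(u0)$ and $w_i(u1)$.

We claim that, for every node $u$, worker $i$ is
\begin{itemize}
\item consistent with $u$ and uncorrupted with probability $a_i^\theta(u)S_i(M_i(u))$, and
\item consistent with $u$ and corrupted with probability $w_i(u)$.
\end{itemize}
The first event says that the honest worker is consistent with $u$ and $t_i\ge M_i(u)$. This proves the first formula.

The second formula holds at the root, and nothing changes when another worker speaks. Suppose that it holds at a node $u$ where $i$ speaks. The total mass at $u$ is then $a_i^0(u)=a_i^0(u0)+a_i^0(u1)$. Removing the mass that reaches the two children uncorrupted leaves $w_i(u0)+w_i(u1)$. The rule above divides this remainder into exactly these two parts, which proves the claim.

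So worker $i$ is consistent with $u$ with probability $a_i^0(u)$. Given $\theta$, the workers use independent randomness, and hence the transcript has law $P_0$. Worker $i$ ends uncorrupted with probability
\[
\sum_{\pi}a_i^\theta(\pi)S_i(M_i(\pi))\prod_{j\ne i}a_j^0(\pi)=\E_{P_\theta^i}S_i(M_i(\Pi)),
\]
where the sum is over leaves. It starts uncorrupted with probability $S_i(1)$.
\end{proof}

The next lemma combines the Fisher information method of \cite{BHO} with a log-Sobolev inequality, as in \cite{ALPC}.

\begin{lemma}[Information about a Gaussian mean]\label{lem:info}
Let $\theta\sim\cN(0,s^2I_r)$, and let the inputs be independent given $\theta$. Suppose that each worker $i$ in a set $S$ holds $\theta+W_i$ with $W_i\sim\cN(0,I_r)$, and that the other inputs do not depend on $\theta$. Then the honest transcript satisfies $I(\theta;\Pi)\le s^2|S|B$.
\end{lemma}

\begin{proof}
Let $p_\theta$ be the law of $\Pi$ given $\theta$. Differentiating the Gaussian densities gives
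\[
\nabla_\theta\ln p_\theta(\Pi)=\sum_{i\in S}m_i,\qquad m_i=\E[W_i\mid\Pi,\theta].
\]
The inputs and private coins that produce a given transcript form a product set. So the $W_i$ remain independent given $(\Pi,\theta)$, and $\E\langle m_i,m_j\rangle=\E\langle W_i,W_j\rangle=0$ for $i\ne j$.

A law with mean $m$ has divergence at least $\|m\|^2/2$ from $\cN(0,I_r)$. Hence $\E\|m_i\|^2\le2I(W_i;\Pi\mid\theta)$. The other workers' inputs and coins are independent of $W_i$ given $\theta$, so conditioning on them can only increase this information. It also leaves at most $2^B$ possible transcripts. Thus $\E\|m_i\|^2\le2B$.

The Gaussian log-Sobolev inequality \cite[Ch.~5]{BLM} states that $\mathrm{Ent}(\phi)\le\frac{s^2}{2}\E[\|\nabla\phi\|^2/\phi]$ for smooth positive $\phi(\theta)$. Apply it to $\phi(\theta)=p_\theta(\pi)$ and sum over the possible transcripts $\pi$. This gives
\[
I(\theta;\Pi)\le\frac{s^2}{2}\sum_{i\in S}\E\|m_i\|^2\le s^2|S|B.\qedhere
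\]
\end{proof}

\begin{lemma}[Tail of the likelihood ratio]\label{lem:tail}
Let $\theta\sim\cN(0,s^2I_r)$, and let worker $i$ hold $\theta+W_i$ as above. If $0<\beta<1$ and $s\sqrt{\tilde B}\le\beta/e^2$, then
\[
\E_\theta P_\theta^i\big(M_i(\Pi)>1+\beta\big)\le\frac1{50n}.
\]
\end{lemma}

\begin{proof}
Put $\ell=B+\ln(100n)$ and $q=\ln(200nB)$, so that $\tilde B=q\ell$. Under $P_0$, condition on the other workers' inputs and coins. At most $2^B$ leaves $\pi$ are then reachable, each with probability $a_i^0(\pi)$. So the leaves with $a_i^0(\pi)<e^{-\ell}$ have total probability at most $1/(100n)$ under $P_0=\E_\theta P_\theta^i$.

Now fix a node $u$ with $a_i^0(u)\ge e^{-\ell}$. Let $\phi(x)$ be the probability that worker $i$ is consistent with $u$ on input $\sqrt{1+s^2}\,x$, divided by $a_i^0(u)$. Then $0\le\phi\le e^\ell$, and $\phi$ has mean $1$ under the standard Gaussian measure. Moreover $\Lambda_i(u)=(\mathsf T_\rho\phi)(\theta/s)$, where $\mathsf T_\rho$ is the Gaussian noise operator and $\rho=s/\sqrt{1+s^2}\le s$.

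We use the following standard facts \cite[Ch.~11]{OD}. For $0\le\gamma,\gamma'\le1$, we have $\mathsf T_\gamma\mathsf T_{\gamma'}=\mathsf T_{\gamma\gamma'}$, and $\|\mathsf T_\gamma h\|_2\le\gamma\|h\|_2$ when $h$ has mean zero. Hypercontractivity gives $\|\mathsf T_{1/\sqrt q}h\|_q\le\|h\|_2$ and $\|\mathsf T_\gamma h\|_2\le\|h\|_{1+\gamma^2}$. Since $\rho\sqrt{q\ell}\le1$,
\begin{align*}
\|\Lambda_i(u)-1\|_q&\le\rho\sqrt{q\ell}\,\|\mathsf T_{1/\sqrt\ell}(\phi-1)\|_2\\
&\le\rho\sqrt{q\ell}\,\|\phi\|_{1+1/\ell}\le e\,s\sqrt{q\ell}\le\beta/e.
\end{align*}
For $\Lambda\ge0$ we have $\Lambda\mathbf 1\{\Lambda>1+\beta\}\le2(|\Lambda-1|/\beta)^q$. Therefore
\[
\E_\theta\big[P_\theta^i(u)\,\mathbf 1\{\Lambda_i(u)>1+\beta\}\big]\le2e^{-q}P_0(u).
\]
Every remaining leaf with $M_i>1+\beta$ lies at or below such a node $u$ that is entered by a bit of worker $i$ and has $\Lambda_i(u)>1+\beta$. The sum of $P_0(u)$ over nodes entered by a bit of worker $i$ is at most $B$. These leaves thus contribute at most $2Be^{-q}=1/(100n)$.
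\end{proof}

\subsection{Proof of Theorem~\ref{thm:erase}}

Apply Lemma~\ref{lem:sim} with $S_i(m)=1/m$. The transcript has law $P_0$, so the server's view is independent of $\theta$. Given $\theta$, worker $i$ is corrupted with probability $\E_{P_\theta^i}[1-1/M_i(\Pi)]$.

For $0<y<1$, let $E_y$ be the event $1-1/M_i(\Pi)\ge y$. Stopping at the first node with $\Lambda_i\ge1/(1-y)$ shows that $P_0(E_y)\le(1-y)P_\theta^i(E_y)$. The divergence $D_\theta=\KL(P_\theta^i\|P_0)$ dominates the squared Hellinger distance, so
\[
D_\theta\ge\Big(\sqrt{P_\theta^i(E_y)}-\sqrt{P_0(E_y)}\Big)^2\ge\frac{y^2}4P_\theta^i(E_y).
\]
The corruption probability is therefore at most
\[
\int_0^\infty\min\{1,4D_\theta/y^2\}\,dy=4\sqrt{D_\theta}.
\]
Averaging and using Jensen's inequality gives $4\sqrt{J_i}$. \qed

\subsection{Lower bounds in Theorem~\ref{thm:agg} and Corollary~\ref{cor:gauss}}

For $\theta\sim\cN(0,s^2I_r)$ and every fixed $z$,
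\begin{gather}
\Pr(\|\theta\|^2>100s^2r)\le0.01,\label{eq:large}\\
\Pr(\|\theta-z\|^2\le e^{-21}s^2r)\le e^{-10r}.\label{eq:small}
\end{gather}
The first bound is Markov's inequality. For the second, multiply the maximum density by the volume of the ball, using that the unit ball has volume at most $(2\pi e/r)^{r/2}$.

In each step below, we draw a population that is admissible with probability at least $0.99$. We then show that every protocol succeeds with probability at most $0.6$, which rules out robustness. An attack that would need more than $f$ corruptions is abandoned, and we count this event as a success for the protocol.

\emph{Step 1: the sampling term.}
Use no adversary. Let $g_i=(G/\sqrt d)(\theta+W_i)$ with $r=d$ and $s^2=\min\{1/100,d/(nB)\}$. This population is admissible outside the event in \eqref{eq:large}. Lemma~\ref{lem:info} gives $I(\theta;\Pi)\le d$. By Fano's inequality and \eqref{eq:small}, the error is at most $e^{-21}s^2G^2$ with probability at most $(d+\ln2)/(10d)<0.2$.

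\emph{Step 2: the term $\delta\lambda$.}
This step is classical. Make each worker Byzantine independently with probability $\beta_0=\delta/20$. More than $f$ are chosen with probability at most $0.05$. Put $p=\beta_0/(1-\beta_0)$ and draw a random sign $\epsilon$. Let $g_i=\epsilon\sqrt{\lambda/p}\,e_1$ with probability $p$, and $g_i=0$ otherwise.

Byzantine workers run the protocol on $-\epsilon\sqrt{\lambda/p}\,e_1$. The server's view then does not depend on $\epsilon$. So the error is below $p\lambda$ with probability at most $0.55$.

\emph{Step 3: the hard population for the other terms.}
Put $r=\lfloor G^2/\lambda\rfloor\le d$. Let $\bar B=B$ for adaptive adversaries and $\bar B=\tilde B$ for static ones. If $\bar B>r$, then $\Phi(\bar B)=O(\delta\lambda)$ and Step~2 suffices. Otherwise set
\begin{equation}\label{eq:hard}
\omega=\delta\sqrt{r/\bar B},\quad p=\min\{1,\omega\},\quad s=\frac{\delta}{300\,p\sqrt{\bar B}}.
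\end{equation}
Then $p\ge\delta$ and $s\le1/300$. Draw $\theta\sim\cN(0,s^2I_r)$. Each worker is \emph{active} independently with probability $p$. Active workers hold
\[
g_i=\sqrt{\lambda/(2p)}\,(\theta+W_i)\in\R^r\subseteq\R^d,
\]
and the others hold $0$. The mean and covariance are
\[
\mu=\sqrt{p\lambda/2}\;\theta,\qquad\Sigma=\frac\lambda2\big(I_r+(1-p)\theta\theta^\top\big).
\]
Outside the event in \eqref{eq:large} we have $\|\theta\|^2\le r$. If $p<1$, then $s^2r=300^{-2}$, and we even have $\|\theta\|\le1$. In both cases the population is admissible.

Suppose that the server's view is independent of $\theta$. By \eqref{eq:small}, except with probability $e^{-10}$, the error exceeds
\[
\tfrac12e^{-21}p\lambda s^2r=c\lambda\omega^2/p=c\lambda\max\{\omega,\omega^2\}.
\]
Since $r\ge G^2/(2\lambda)$ and $\omega\ge\delta$, this is $\Omega(\Phi(\bar B))$. It remains to make the view independent of $\theta$.

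\emph{Step 4: the adaptive attack.}
Condition on the set of active workers, which is independent of $\theta$, and apply Theorem~\ref{thm:erase}. Inactive workers have $J_i=0$. Active workers have $J_i\le s^2B$, by Lemma~\ref{lem:info} with $S=\{i\}$. The expected number of corruptions is at most $4nps\sqrt B=f/75$. So the attack is abandoned with probability at most $1/75$.

\emph{Step 5: the static attack.}
Choose the Byzantine set as in Step~2. Let $S$ be the set of workers that are Byzantine or active, and condition on $S$. Workers outside $S$ hold $0$. Each member of $S$ is Byzantine independently with probability
\[
\beta=\frac{\beta_0}{\beta_0+(1-\beta_0)p}\ge\frac{\delta}{40p},
\]
and is otherwise honest and active.

Apply Lemma~\ref{lem:sim}, treating all members of $S$ as active. Take $t_i=0$ for the Byzantine members, $t_i=1+\beta$ for the other members, and $t_i=1$ outside $S$. This is allowed because $(1-\beta)(1+\beta)\le1$.

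By \eqref{eq:hard} we have $s\sqrt{\tilde B}\le\beta/e^2$. Lemma~\ref{lem:tail} then shows that, with probability at least $0.98$, nobody is corrupted after the start. A static adversary therefore reproduces this execution except with probability $0.02+0.05$.

The largest of the three bounds is at least a third of their sum. This proves the lower bounds in Theorem~\ref{thm:agg}.

For Corollary~\ref{cor:gauss}, use Step~1 with $G^2=d$. Then use Step~4 with $g_i=\theta+W_i$, $r=d$, $p=1$ and $s=\delta/(300\sqrt B)$. By \eqref{eq:large} and \eqref{eq:small}, the error is $\Omega(\delta^2d/B)$. \qed

\subsection{Proof of Theorem~\ref{thm:learn}, part 2}

Use the losses
\begin{equation}\label{eq:quad}
\cL_i(x)=\tfrac L2\|x-x^{(0)}\|^2+\langle g_i,x-x^{(0)}\rangle.
\end{equation}
They satisfy Assumption~\ref{as:smooth} when $\|\mu\|\le G$. The error $\|\nabla\cL(\hat x)\|^2$ equals the squared error of $L(x^{(0)}-\hat x)$ as an estimate of $\mu$.

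Suppose that the replies in a round are replaced independently, and that the expected number replaced is at most $f/2$. By Chernoff's bound, more than $f$ are replaced with probability at most $e^{-f/6}$. This is at most $e^{-B}$, since $f\ge d/\delta\ge6B$.

First let $B>r$. Take the population of Step~2 with $p=\delta/2$. Replace the reply of each worker with $g_i\ne0$ by a reply computed from $0$. This hides the sign $\epsilon$ and forces error $\Omega(\delta\lambda)=\Omega(\Phi(B))$.

Now let $B\le r$, and take the population \eqref{eq:hard} with $\bar B=B$. Fix a round, the history before it, and its shared coins. Let $R_{i,\theta}$ be the law of worker $i$'s honest reply, and let $R_i=\E_\theta R_{i,\theta}$, averaging over the prior. The adversary uses independent maximal couplings to turn each $R_{i,\theta}$ into $R_i$. By induction on the rounds, the history stays independent of $\theta$.

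Given $\theta$, the expected fraction of replies replaced is
\[
\Gamma(\theta)=\frac1n\sum_i\TV(R_{i,\theta},R_i).
\]
Only the active component of $R_{i,\theta}$, which has weight $p$, depends on $\theta$. So Pinsker's inequality and Lemma~\ref{lem:info} give $\E\Gamma\le ps\sqrt B$. Also $\Gamma$ is $(p/2)$-Lipschitz, because
\[
\TV(\cN(\theta,I),\cN(\theta',I))\le\|\theta-\theta'\|/2.
\]
By Gaussian concentration, $\Gamma(\theta)\le2ps\sqrt B\le\delta/2$ except with probability $e^{-2B}$.

In both cases, the budget is exceeded in some round with probability at most $2Te^{-B}\le0.02$. The bounds of Steps~2 and~3 now give error $\Omega(\Phi(B))$. \qed

\end{document}
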